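# Optimal Methods with Decomposition of the Operator in Banach Spaces under Weak Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider equations in Banach spaces whose operator is a sum of parts, each satisfying a center ω-type condition. We determine the least worst-case error that a given budget of evaluations of the parts can guarantee. It is the error of a scalar recursion, minimized over the order of evaluations, and it is attained with function values only. The lower bound holds in $\ell_1^d$ with large $d$ for adaptive randomized methods that query a bounded domain, even if they use derivatives and divided differences. For two parts under ε-type conditions we find the optimal order exactly: each part must be evaluated at equally spaced times. When evaluations have costs, the optimal proportion of the two parts is a devil's staircase function of the cost ratio. For an uncountable set of cost ratios, no periodic order attains the optimal rate.

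**Keywords:** method with decomposition of operator; Newton–Kurchatov method; ω-type conditions; ε-type conditions; semilocal convergence; optimal error estimates; Sturmian words

---

## 1. Introduction

The operator of a nonlinear equation is often a sum of terms of different nature, for instance a differentiable term $F$ and a nondifferentiable term $G$. Methods with decomposition of the operator treat each term in its own way [1–3]. An example is the Newton–Kurchatov method

$$x_{n+1}=x_n-A_n^{-1}(F(x_n)+G(x_n)),\qquad A_n=F'(x_n)+G(2x_n-x_{n-1};x_{n-1}),\tag{1}$$

where $G(\cdot\,;\cdot)$ is a divided difference. Like the difference methods of [4], it has been analyzed under conditions that allow $G$ to be nondifferentiable. Argyros, Shakhno and Yarmola [1] improved the criteria and estimates of [2] by separating center conditions from conditions on a restricted region. This raises three questions. How far can such estimates be improved, by any method? Do derivatives and divided differences help under these conditions? Should $F$ and $G$ be evaluated equally often?

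We study the equation

$$H(x)\equiv H_1(x)+\dots+H_m(x)=0,\tag{2}$$

where $H_i:D\subset X\to Y$, the spaces $X,Y$ are Banach, and $D$ is open and convex. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. Let $x_0\in D$, and let $A_{0,i}:X\to Y$ be bounded linear operators whose sum $A_0$ has a bounded inverse. Suppose that

$$\|A_0^{-1}H(x_0)\|\le\eta,\qquad \eta>0,\tag{3}$$

and that for all $r\ge0$ and $x,y\in D\cap\overline B(x_0,r)$

$$\|A_0^{-1}(H_i(x)-H_i(y)-A_{0,i}(x-y))\|\le\omega_i(r)\|x-y\|,\tag{4}$$

where $\omega_i:\mathbb R_+\to\mathbb R_+$ are continuous and nondecreasing. We call (4) the *center ω-type conditions*. If $\omega_i\equiv\varepsilon_i>0$, we call them *ε-type conditions* and put $q=\sum_i\varepsilon_i$.

For $H_1=F$ and $H_2=G$, take $A_{0,1}=F'(x_0)$ and $A_{0,2}=G(2x_0-x_{-1};x_{-1})$. The center conditions of [1], with continuous $\omega_1^0,\omega_2^0$, then give (4) with $\omega_1=\omega_1^0$ and $\omega_2(r)=\omega_2^0(r+r_0,r+r_0)$, where $r_0=\|x_0-x_{-1}\|$. Our $\varepsilon_i$ are the constants $\varepsilon_i^0$ of [1].

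An *order* is a finite or infinite word $\sigma=\sigma_1\sigma_2\dots$ in the letters $1,\dots,m$. Let $\nu_i(n)$ be the last $k\le n$ with $\sigma_k=i$, or $0$ if there is none. We use the method

$$x_{n+1}=A_0^{-1}\sum_{i=1}^m\big(A_{0,i}\,x_{\nu_i(n)}-H_i(x_{\nu_i(n)})\big),\qquad n\ge0.\tag{5}$$

Step $n\ge1$ needs one new value, $H_{\sigma_n}(x_n)$. With $\phi_i(t)=\int_0^t\omega_i$, the corresponding scalar sequence is

$$t_0=0,\qquad t_{n+1}=\eta+\sum_{i=1}^m\phi_i(t_{\nu_i(n)}).\tag{6}$$

Method (5) is not new. For gradients and the cyclic order it is the DIAG method [5], and its analysis in Theorem 1 is the majorant argument of [3]. The new results concern its optimality.

- Under (3) and (4), no method has a better worst-case error than (5) with the same order of evaluations. Adaptivity, randomization, derivatives and divided differences gain nothing (Theorem 2).
- For two parts under ε-type conditions, the best order with given numbers of evaluations is explicit and does not depend on $\varepsilon_1,\varepsilon_2$ (Theorem 3).
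- In the same setting we find the optimal rate per unit cost. For some costs it is attained by an aperiodic (Sturmian) order and by no periodic one (Theorem 4).

The worst case is taken over all Banach spaces, and the hard problems lie in $\ell_1^d$ with large $d$. We claim nothing for Hilbert spaces, for a fixed dimension, or for classes with a prescribed modulus of continuity of the derivatives, where (1) can be much faster.

For one contraction in a Euclidean space of large dimension, the Picard rate is optimal among deterministic methods [6,7]. Jang and Ryu [8] showed that this remains true when derivatives are available. Our lower bound uses their device of maps that are flat in undiscovered coordinates, together with random hiding of coordinates as in [9].

Evenly spaced sequences are known to be optimal in queueing and in the scheduling of observations [10,11]. The exchange condition in the proof of Theorem 3 is a finite form of Markoff's condition [12]. Theorem 4 is modeled on the stable norm of a punctured torus [13] and on the devil's staircase for joint spectral radii [14].

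## 2. Semilocal Analysis

**Theorem 1.** *Assume that:*

- *conditions (3) and (4) hold;*
- *the equation $t=\eta+\sum_i\phi_i(t)$ has a positive solution, the smallest one being $t^*$;*
- *$\overline B(x_0,t^*)\subset D$.*

*Then Equation (2) has a unique solution $x^*$ in $\overline B(x_0,t^*)$. For every order, the iterates (5) are well defined, remain in this ball, and satisfy*

$$\|x_n-x^*\|\le t^*-t_n.\tag{7}$$

*If every letter occurs infinitely often, then $t_n\to t^*$.*

**Proof.** Put $T_i(x)=A_0^{-1}(A_{0,i}x-H_i(x))$. Equation (2) reads $x=\sum_iT_i(x)$, and $x_{n+1}=\sum_iT_i(x_{\nu_i(n)})$. If $0\le s\le t\le t^*$, $\|x-x_0\|\le s$ and $\|y-x\|\le t-s$, then

$$\|T_i(y)-T_i(x)\|\le\phi_i(t)-\phi_i(s).\tag{8}$$

To see this, cut $[x,y]$ into $k$ equal pieces. The $j$th piece lies in $\overline B(x_0,s+j(t-s)/k)$. Apply (4) to each piece and let $k\to\infty$.

We have $\|x_1-x_0\|\le\eta=t_1$. For $n\ge1$, $i=\sigma_n$ and $\nu=\nu_i(n-1)$,

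$$x_{n+1}-x_n=T_i(x_n)-T_i(x_\nu),\qquad t_{n+1}-t_n=\phi_i(t_n)-\phi_i(t_\nu).$$

Induction with (6) and (8) gives $t_n\le t_{n+1}\le t^*$ and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.

If every letter occurs infinitely often, then $\nu_i(n)\to\infty$ for all $i$. The limit of $t_n$ then solves the scalar equation and equals $t^*$, and $x_n$ converges to a solution in the ball.

Finally, let $y$ be any solution in the ball, and take any order. Since $y-x_{n+1}=\sum_i(T_i(y)-T_i(x_{\nu_i(n)}))$, induction with (8) gives $\|y-x_n\|\le t^*-t_n$. This proves (7) and uniqueness. □

**Remark 1.** The criterion cannot be weakened. If $\eta+\sum_i\phi_i(t)>t$ on $[0,R]$, take $x_0=0$, $A_{0,i}=1/m$ and $H_i(x)=(x-\eta)/m-\phi_i(\max\{x,0\})$. This scalar problem satisfies (3) and (4) but has no solution in $[-R,R]$. Under ε-type conditions the criterion is $q<1$, and $t^*=\eta/(1-q)$.

For a word $\sigma$ of length $n$ we write

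$$\Delta(\sigma)=t^*-t_{n+1}.$$

This is the error bound of Theorem 1 after the evaluations listed in $\sigma$. It does not increase when a letter is appended.

## 3. Optimality of the Error Estimates

Fix $\eta$ and $\omega_1,\dots,\omega_m$ such that $t^*$ exists, and fix any $R>t^*$. Let $X=Y=\ell_1^d$, $x_0=0$, $D=B(0,R)$ and $A_{0,i}=I/m$. The operators constructed below are defined on the whole space.

A *method* knows these data and the values $H_i(0)$. In a *query* it names a part $i$ and two points $x,y\in D$. It receives the germ of $H_i$ along the coordinate box with opposite corners $x,y$. Thus one query supplies values, all existing derivatives, and both the integral and the coordinatewise divided difference. One iteration of (1) uses one query of $F$ and one of $G$.

The method may choose its queries adaptively and at random. It ends by returning a point $\hat x\in D$. Its *order* $\sigma$ is the word formed by the parts it has queried.

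**Lemma 1.** *Let $\mathcal I$ be a finite set with a distinguished element $o$, and let $\theta>0$. Let $\Theta_i:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ be maps whose values do not change when a coordinate of modulus less than $\theta$ is replaced by zero. Define*

$$S(\emptyset)=\{o\},\qquad S(\sigma i)=S(\sigma)\cup\bigcup_{\operatorname{supp}y\subset S(\sigma)}\operatorname{supp}\Theta_i(y).$$

*Let $\pi:\mathcal I\to\{1,\dots,d\}$ be a uniformly random injection, let $U\mathbf e_k=\mathbf e_{\pi(k)}$, and put*

$$H_i(x)=(x-\eta U\mathbf e_o)/m-U\Theta_i(U^Tx).\tag{9}$$

*Then every method with at most $N$ queries satisfies $|\hat x_{\pi(k)}|<\theta$ for all $k\notin S(\sigma)$, except with probability at most $2(N+1)|\mathcal I|R/(\theta(d-|\mathcal I|))$.*

**Proof.** Fix the random choices of the method. Consider a modified run in which a query of part $i$, made after the word $\sigma$, is answered as if the coordinates of $U^Tx$ outside $S(\sigma)$ were set to zero before $\Theta_i$ is applied. This answer depends on $\pi$ only through its restriction to $S(\sigma i)$.

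The modified run therefore reveals $\pi$ gradually. Given the values revealed on $S(\sigma)$, the next query or output is determined, and each $\pi(k)$ with $k\notin S(\sigma)$ is uniform on at least $d-|\mathcal I|$ indices.

A point of $D$ has at most $R/\theta$ coordinates of modulus at least $\theta$, and the method names at most $2(N+1)$ points. Hence, except with the stated probability, every named point has modulus less than $\theta$ in all coordinates $\pi(k)$ not yet revealed. The same is then true in a neighborhood of each queried box. So the modified answers are the true ones, and the two runs coincide. □

**Theorem 2.** *Let $N\ge0$ and $0<\delta<1$. There exist $d$ and a random problem in $\ell_1^d$, with $C^1$ parts satisfying the assumptions of Theorem 1, such that every method with at most $N$ queries has, with probability at least $1-\delta$,*

$$\|\hat x-x^*\|\ge\Delta(\sigma)-\delta,\tag{10}$$

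*where $\sigma$ is its own order. Under ε-type conditions the parts can be chosen of class $C^\infty$, with $A_{0,i}=H_i'(x_0)$ and, in addition,*

$$\|A_0^{-1}(H_i'(x)-H_i'(y))\|\le\varepsilon_i\quad\text{for all }x,y.\tag{11}$$

**Proof.** For $4\theta<c\le\infty$, choose a $C^\infty$ function $g_c$ that vanishes on $(-\infty,\theta]$, is constant on $[c,\infty)$, and has $0\le g_c'\le1$, with $g_c'=1$ on $[2\theta,c-\theta]$. With $s^+=\max\{s,0\}$,

$$\min\{s^+,c\}-3\theta\le g_c(s)\le\min\{s^+,c\}.$$

We use problems of the form (9). The dimension $d$ is chosen last, so that the probability in Lemma 1 is at most $\delta$.

*General conditions.* Let $4\theta<h<\eta$ and $L=\lceil t^*/h\rceil$. Let $\mathcal I$ consist of $o$ and the pairs $(i,k)$ with $1\le i\le m$, $1\le k\le L$. Put

$$\ell(y)=g_\eta(y_o)+\sum_{i,k}g_h(y_{ik}),\qquad \Theta_i(y)=\sum_{k=1}^Lg_h\big(\phi_i(\ell(y))-(k-1)h\big)\,\mathbf e_{ik}.$$

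The function $\ell$ is 1-Lipschitz, and $0\le\ell(y)\le\|y\|$. At any point, at most one term of $\Theta_i$ has a nonzero derivative. Hence $\|\Theta_i'(y)\|\le\omega_i(\|y\|)$, which gives (4). Since $\Theta_i(0)=0$, condition (3) holds too.

For $y$ supported in $S(\sigma_1\dots\sigma_n)$ we have

$$\ell(y)\le\bar t_{n+1}:=\eta+h\big(|S(\sigma_1\dots\sigma_n)|-1\big).$$

Put $\bar t_0=0$. The sequence $\bar t_n$ is nondecreasing, so a pair $(i,k)$ can belong to $S(\sigma_1\dots\sigma_n)$ only if $(k-1)h<\phi_i(\bar t_{\nu_i(n)})$. Therefore

$$\bar t_{n+1}\le\eta+\sum_i\phi_i(\bar t_{\nu_i(n)})+mh.$$

The $\phi_i$ are continuous and nondecreasing. Comparing with (6), we can fix $h$, independently of $\theta$, so that $\bar t_{n+1}\le t_{n+1}+\delta/2$ for all words of length $n\le N$.

The solution is $x^*=Uy^*$, where $y^*=\eta\mathbf e_o+\sum_i\Theta_i(y^*)$. Put $s=\ell(y^*)\le t^*$. We have $\phi_i(s)\le Lh$ and $g_h(g_h(t))\ge\min\{t^+,h\}-6\theta$. Applying $\ell$ to the equation for $y^*$ gives

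$$s\ge\eta+\sum_i\phi_i(s)-(6mL+3)\theta.$$

The function $\eta+\sum_i\phi_i(t)-t$ is positive on $[0,t^*)$. So $s\ge t^*-\delta/2$ when $\theta$ is small. On the event of Lemma 1, if $\sigma$ has length $n$,

$$\|\hat x-x^*\|\ge\ell(y^*)-\ell(U^T\hat x)\ge s-\bar t_{n+1}\ge\Delta(\sigma)-\delta.$$

*ε-type conditions.* Let $\mathcal I$ be the set of words of length at most $L$, where $L\ge N$. Let $o$ be the empty word, and put

$$\Theta_i(y)=\varepsilon_i\sum_{|w|<L}g_\infty(y_w)\,\mathbf e_{wi}.$$

Each column of $\Theta_i'(y)$ has at most one nonzero entry. It is in a fixed position and lies in $[0,\varepsilon_i]$. Also $\Theta_i(0)=0$ and $\Theta_i'(0)=0$. This gives (3), (4), (11) and $A_{0,i}=H_i'(0)$.

Give the word $w=w_1\dots w_k$ the weight $\eta\varepsilon_{w_1}\cdots\varepsilon_{w_k}$. The words of all lengths have total weight $\eta/(1-q)=t^*$. As $\theta\to0$, the coordinate $y_w^*$ tends to the weight of $w$.

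The set $S(\sigma)$ consists of the subsequences of $\sigma$. If $\nu_i(n)>0$, the subsequences of $\sigma_1\dots\sigma_n$ that end in $i$ are the words $wi$ with $w\in S(\sigma_1\dots\sigma_{\nu_i(n)-1})$. Hence the total weight of $S(\sigma_1\dots\sigma_n)$ satisfies (6) and equals $t_{n+1}$.

On the event of Lemma 1, $\|\hat x-x^*\|\ge\sum_{w\in\mathcal I\setminus S(\sigma)}(y_w^*-\theta)$. Taking $L$ large and then $\theta$ small gives (10). □

**Remark 2.** Take $x_{-1}=x_0$ and integral divided differences. By (11), the hard problems satisfy all four ε-type conditions of [1], with the restricted constants equal to the center constants. So adding the restricted conditions with these or larger constants does not change the optimal error.

Letting $\delta\to0$ in Theorem 2 and using Theorem 1, we obtain the following.

**Corollary 1.** *Let $\Sigma$ be a finite nonempty set of words. Among methods whose orders lie in $\Sigma$, the least worst-case error under the assumptions of Theorem 1 is exactly $\min_{\sigma\in\Sigma}\Delta(\sigma)$. The same is true for the expected error of randomized methods. Method (5) attains this bound in every Banach space.*

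**Corollary 2.** *If $\omega_1=\dots=\omega_m$, the cyclic order is optimal for every number $N$ of queries. If $\omega_i\equiv q/m$ with $0<q<1$, the least worst-case error lies between $t^*\rho^{N+m}$ and $t^*\rho^{N+1}$, where $\rho\in(0,1)$ is determined by*

$$\frac qm\sum_{j=1}^m\rho^{-j}=1.$$

*In particular, $\rho\ge q^{2/(m+1)}$.*

**Proof.** The positive numbers among $\nu_1(n),\dots,\nu_m(n)$ are distinct. With $t_k=0$ for $k\le0$, we get $t_{n+1}\le\eta+\sum_{j=0}^{m-1}\phi_1(t_{n-j})$, with equality for the cyclic order. By induction this order maximizes every $t_n$.

In the ε-type case, $t^*-t_n$ and $\rho^n$ satisfy the same linear recursion with positive coefficients. The bounds $t^*\rho^{n+m-1}\le t^*-t_n\le t^*\rho^n$ hold for $1-m\le n\le0$, and hence for all larger $n$. The last claim follows from the inequality of arithmetic and geometric means. □

Thus, as $q\to1$, every method needs of the order of $m/(1-q)$ queries per digit. In Euclidean spaces, random sampling reduces this to the order of $m+1/(1-q)$ [15]. Corollary 2 shows that no such variance reduction exists in general Banach spaces. The optimality of the cyclic word is analogous to the result of [16] on counting subsequences.

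## 4. Optimal Order of Evaluations

Let $m=2$, and assume ε-type conditions with $a=\varepsilon_1$, $b=\varepsilon_2$ and $q=a+b<1$. Put

$$M_1=\begin{pmatrix}a&0\\a&1\end{pmatrix},\qquad M_2=\begin{pmatrix}1&b\\0&b\end{pmatrix},\qquad M_\sigma=M_{\sigma_1}\cdots M_{\sigma_n},$$

$$z(\sigma)=(a,b)M_\sigma,\qquad f(\sigma)=z_1(\sigma)+z_2(\sigma).$$

By (6), the vector with coordinates $\varepsilon_i(t^*-t_{\nu_i(n)})$ equals $t^*z(\sigma_1\dots\sigma_n)$. Hence $\Delta(\sigma)=t^*f(\sigma)$. Let $E(n_1,n_2)$ be the minimum of $f$ over words with $n_1$ ones and $n_2$ twos.

List in increasing order the numbers

$$\frac j{n_1+1}\quad(1\le j\le n_1),\qquad \frac k{n_2+1}\quad(1\le k\le n_2).$$

Write 1 for each number of the first kind and 2 for each number of the second kind. Resolve all ties as $12$, or all as $21$. We call the resulting words *uniform*. They are reverses of each other, and they coincide if $n_1+1$ and $n_2+1$ are coprime.

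**Theorem 3.** *Let $m=2$ and let ε-type conditions hold with $q<1$. Among words with $n_1$ ones and $n_2$ twos, $f$ is minimal exactly on the uniform words. The least worst-case error of methods with at most $n_1$ queries of $F$ and $n_2$ queries of $G$ is $t^*E(n_1,n_2)$, and it is attained by (5) with a uniform order.*

**Proof.** The second statement follows from the first and Corollary 1. Write $\tilde\sigma$ for the reverse of $\sigma$.

*Step 1: exchanging adjacent letters.* Let $\mathbf 1=(1,1)^T$ and $J=\begin{pmatrix}1/a-1&-1\\-1&1/b-1\end{pmatrix}$. Direct multiplication gives

$$M_iJ=JM_i^T,\qquad J(a,b)^T=(1-q)\mathbf 1,\qquad (M_1M_2-M_2M_1)J=(1-q)\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The first two identities give $M_\beta\mathbf 1=Jz(\tilde\beta)^T/(1-q)$ for every word $\beta$. In particular, $f(\tilde\beta)=f(\beta)$. With $p(\sigma)=z_1(\sigma)/f(\sigma)$, the third identity gives

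$$f(\alpha12\beta)-f(\alpha21\beta)=f(\alpha)f(\beta)\big(p(\tilde\beta)-p(\alpha)\big).\tag{12}$$

We have $p(\emptyset)=a/q$ and

$$p(\sigma1)=\frac a{a+1-p(\sigma)},\qquad p(\sigma2)=\frac{p(\sigma)}{p(\sigma)+b}.$$

These two increasing maps send $(a,1-b)$ onto $(a,a/q)$ and $(a/q,1-b)$, respectively. Hence

$$a<p(\sigma)<1-b\quad\text{for all }\sigma.\tag{13}$$

Let $\prec$ be the lexicographic order in which the end of a word counts as a symbol between 1 and 2. The same two maps show that $\alpha\prec\beta$ if and only if $p(\tilde\alpha)<p(\tilde\beta)$. By (12), every minimizing word $\sigma$ has the property

$$\sigma=\alpha12\beta\ \Rightarrow\ \beta\preceq\tilde\alpha,\qquad\qquad \sigma=\alpha21\beta\ \Rightarrow\ \beta\succeq\tilde\alpha.\tag{P}$$

Property (P) is preserved by reversal and by interchanging the two letters. The uniform words have equal values of $f$, so it suffices to show that every word with (P) is uniform.

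*Step 2: block structure.* Cut a word $\sigma$ with (P) between every two equal adjacent letters. This splits it into alternating blocks. We claim that if there are at least two blocks, all have odd length.

Otherwise take a shortest even block. By the two symmetries we may assume that it is $(12)^k$ and is followed by another block, which then begins with 2. Write $\sigma=\alpha12\beta$, displaying the last two letters of the even block. Then $\tilde\alpha$ consists of $(21)^{k-1}$ followed by 1 or by the end of the word. There are two cases.

- The next block has length at least $2k-1$. Then $\beta$ begins with $(21)^{k-1}2$, so $\beta\succ\tilde\alpha$.
- The next block is shorter. By minimality it is odd, equal to $(21)^j2$ with $j\le k-2$. It is followed by 2 or by the end of the word, whereas $\tilde\alpha$ begins with $(21)^j21$. Again $\beta\succ\tilde\alpha$.

Both cases contradict (P), which proves the claim.

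*Step 3: induction on the length.* The words $(12)^k$ and $(21)^k$, $k\ge0$, are uniform. Any other word $\sigma$ with (P) has only odd blocks. After interchanging the letters if necessary, it begins and ends with 1 and does not contain $22$. So $\sigma=\Psi(\tau)$ for a shorter word $\tau$, where $\Psi$ inserts a 1 at the beginning and after each 2.

The map $\Psi$ commutes with reversal, preserves $\prec$, and satisfies

$$\Psi(\alpha12\beta)=\Psi(\alpha)12\Psi(\beta),\qquad \Psi(\alpha21\beta)=\Psi(\alpha)21\Psi(\beta).$$

Therefore $\tau$ has (P), and it is uniform by induction.

Let $\tau$ have $n_1'$ ones and $n_2$ twos, and put $r=(n_1'+1)/(n_2+1)$. Uniformity means that the number of ones before the $k$th two is $\lfloor kr\rfloor$ for all $k$, or $\lceil kr\rceil-1$ for all $k$. The map $\Psi$ adds $k$ to this number and replaces $r$ by $r+1$. Hence $\sigma$ is uniform. □

To treat costs we need the growth of $E$, and we use the following standard facts [17]. Write $|v|=v_1+v_2$. Call nonnegative integer vectors $v,w$ *neighbors* if $\det(v,w)=\pm1$.

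- Every pair of neighbors is obtained from $(1,0),(0,1)$ by repeatedly replacing one member with the sum of the two.
- Every vector with positive coprime coordinates is the sum of two neighbors.
- For such a vector $v$, the Christoffel word is $\chi_v=1\sigma2$, where $\sigma$ is the uniform word for $v-(1,1)$. With $\chi_{(1,0)}=1$ and $\chi_{(0,1)}=2$, one has $\chi_{v+w}=\chi_v\chi_w$ whenever $\det(v,w)=1$.

Let $\lambda(\sigma)$ be the spectral radius of $M_\sigma$. Put $C=1/\min\{a,b\}$ and $\vartheta=1-\min\{a,b\}$.

**Lemma 2.** *There is a convex, positively homogeneous, Lipschitz function $\Lambda$ on $\mathbb R_+^2$ with the following properties, where $\Lambda'(v;w)$ denotes the one-sided directional derivative.*

*(i) $\Lambda(v)=\log\lambda(\chi_v)$ for coprime $v$, and $C^{-1}\exp\Lambda(n)\le E(n)\le\exp\Lambda(n)$ for all integer vectors $n\ge0$.*

*(ii) For neighbors $v,w$ we have $0<\Lambda(w)-\Lambda'(v;w)\le C_1\vartheta^{|v|+|w|}$, where $C_1$ depends only on $a,b$.*

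*(iii) $\Lambda$ is not differentiable at any vector with positive integer coordinates.*

**Proof.** (i) By (13), $f(\sigma)(a,b)\le z(\sigma)\le Cf(\sigma)(a,b)$ coordinatewise. The matrices are nonnegative, and $\lambda(\sigma)=\lim_kf(\sigma^k)^{1/k}$. Hence

$$f(\sigma)f(\tau)\le f(\sigma\tau)\le Cf(\sigma)f(\tau),\qquad f(\sigma)\le\lambda(\sigma)\le Cf(\sigma).\tag{14}$$

So $\log(CE)$ is subadditive, and inserting or deleting one letter changes $\log f$ by a bounded amount. Consequently $\Lambda(n)=\lim_kk^{-1}\log E(kn)$ exists and is at most $\log(CE(n))$. It is subadditive, homogeneous and Lipschitz, so it extends to a convex function on $\mathbb R_+^2$.

If $v$ has positive coprime coordinates, deleting the first and last letters of $\chi_v^k$ leaves a uniform word for $kv-(1,1)$. Theorem 3 then gives $\Lambda(v)=\log\lambda(\chi_v)$. On the axes this identity is immediate, and $\Lambda=0$ there. Finally, $E(kv)\le f(\chi_v^k)\le\lambda(\chi_v)^k$.

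(ii) By (13), applying $M_1$ or $M_2$ to $z(\sigma)$ multiplies $z_1z_2$ by at least $a/\vartheta$ or $b/\vartheta$, respectively. Since $f^2\ge z_1z_2$, passing to powers of $\sigma$ gives $\lambda(\sigma)^2\ge\vartheta^{-|\sigma|}\det M_\sigma$. So for nonempty $\sigma$ the eigenvalues of $M_\sigma$ are positive, and the smaller one is at most $\vartheta^{|\sigma|}$ times the larger.

Let $V=M_{\chi_v}$ have eigenvalues $\lambda>\lambda'$, and let $W=M_{\chi_w}$ have eigenvalues $\mu>\mu'$. Then

$$\det(VW-WV)=(1-q)\det V\det W.\tag{15}$$

Indeed, (15) holds for $M_1,M_2$, and it is preserved when one matrix is replaced by the product of the two.

Let $P,Q$ be the spectral projections of $V,W$ for $\lambda,\mu$, and put $\kappa=\operatorname{tr}PQ$. In a basis that diagonalizes $P$ one finds $\det(PQ-QP)=\kappa(1-\kappa)$. So (15) gives

$$0<\kappa(1-\kappa)=(1-q)\frac{\lambda\lambda'}{(\lambda-\lambda')^2}\,\frac{\mu\mu'}{(\mu-\mu')^2}\le\frac{\vartheta^{|v|+|w|}}{(1-\vartheta)^4}.$$

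By (14), $\operatorname{tr}(V^kW^k)\ge f(\chi_v^k)f(\chi_w^k)\ge C^{-2}\lambda^k\mu^k$. Letting $k\to\infty$, we obtain $C^{-2}\le\kappa<1$.

The matrix of $\chi_{kv+w}$ is $V^kW$ or $WV^k$, and $\lambda^{-k}V^k\to P$. Therefore

$$\Lambda'(v;w)=\lim_k\big(\Lambda(kv+w)-k\Lambda(v)\big)=\log\operatorname{tr}PW=\log\big(\kappa\mu+(1-\kappa)\mu'\big).\tag{16}$$

Thus $0<\Lambda(w)-\Lambda'(v;w)\le\log(1/\kappa)\le C^4\kappa(1-\kappa)$, which proves (ii).

(iii) We may assume that $v$ is coprime. Write $v=w+w'$ with $\det(w,w')=1$. Both $w$ and $w'$ are neighbors of $v$, and the matrix of $\chi_{w'}$ is $W^{-1}V$. By (16),

$$\exp\big(\Lambda'(v;w)+\Lambda'(v;w')-\Lambda(v)\big)=\big(\kappa\mu+(1-\kappa)\mu'\big)\Big(\frac\kappa\mu+\frac{1-\kappa}{\mu'}\Big)>1,$$

where the inequality is the strict Cauchy–Schwarz inequality. If $\Lambda$ were differentiable at $v$, the left side would equal 1. □

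Now let a query of $F$ cost $c_1>0$ and a query of $G$ cost $c_2>0$. Put $c=(c_1,c_2)$ and

$$\Gamma=\sup_{v\ \text{coprime}}\frac{-\log\lambda(\chi_v)}{c\cdot v}.$$

**Theorem 4.** *Let $m=2$ and let ε-type conditions hold with $q<1$. Then $\Gamma>0$, and there is a unique $s^*=s^*(c_1/c_2)\in(0,1)$ with the following properties.*

*(a) For every budget $K\ge0$, the least worst-case error of methods of cost at most $K$ lies between $C^{-1}t^*\exp(-\Gamma K)$ and $C_2t^*\exp(-\Gamma K)$, where $C_2$ depends only on $a,b,c$. The upper bound is attained for all $K$ by (5) with one infinite order. It is obtained by listing the numbers $j/s^*$ (letter 1) and $k/(1-s^*)$ (letter 2), $j,k\ge1$, in increasing order, with ties resolved as $12$.*

*(b) Suppose that the share of ones in an infinite order tends to a limit other than $s^*$. Then there is $\Gamma'<\Gamma$ such that every method following this order has worst-case error at least $t^*\exp(-\Gamma'K)$ for all large budgets $K$.*

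*(c) The function $s^*$ is continuous and nonincreasing, and maps $(0,\infty)$ onto $(0,1)$. It takes each rational value on an interval of positive length. The set of cost ratios where it is irrational is uncountable and has Hausdorff dimension zero. For these ratios, no eventually periodic order attains the exponent $\Gamma$.*

**Proof.** Every two-dimensional subcone of $\mathbb R_+^2$ contains a pair of neighbors. By Lemma 2(ii), $\Lambda$ is linear on no such subcone, so it is strictly convex on every segment $c\cdot x=1$. It vanishes on the axes. Hence it has a unique minimizer $\bar x$ on this segment, $\bar x$ is an interior point, and $\Lambda(\bar x)=-\Gamma<0$. Put $s^*=\bar x_1/|\bar x|$.

(a) If $c\cdot n\le K$, then $\Lambda(n)\ge-\Gamma K$. The lower bound follows from Corollary 1 and Lemma 2(i).

Every prefix $\sigma$ of the stated infinite order is a prefix of a uniform word $\sigma\tau$. For rational $s^*$ this is immediate from the definition. For irrational $s^*$ there are no ties, so a small rational perturbation of $s^*$ leaves the prefix unchanged.

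Let $\sigma'$ minimize $f$ among words with the same letter counts $n$ as $\sigma$. By Theorem 3 and (14),

$$f(\sigma)f(\tau)\le f(\sigma\tau)\le f(\sigma'\tau)\le CE(n)f(\tau).$$

So $f(\sigma)\le C\exp\Lambda(n)$. For the longest prefix of cost at most $K$ we have $n=K\bar x+O(1)$. Since $\Lambda$ is Lipschitz, the upper bound follows.

(b) The counts $n$ of the longest prefix of cost at most $K$ satisfy $n/K\to x$, where $c\cdot x=1$ and $x\ne\bar x$. Then $\Lambda(x)>-\Gamma$, and Corollary 1 and Lemma 2(i) apply. Parts (a) and (b) also show that $s^*$ is unique.

(c) By homogeneity, the subgradients $\xi$ of $\Lambda$ at an interior point $x$ are the vectors with $\xi\cdot x=\Lambda(x)$ and $\xi\cdot y\le\Lambda(y)$ for all $y\ge0$. Their coordinates are negative, because $\Lambda$ vanishes on the axes and is linear on no subcone. It follows that the direction of $x$ is optimal for the cost ratio $r$ if and only if $r=\xi_1/\xi_2$ for some such $\xi$.

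Subgradients exist at every interior point, so $s^*$ is onto. At a rational direction they form a nondegenerate segment, by Lemma 2(iii). This gives an interval of cost ratios of positive length.

Let $s=s^*(r)<s'=s^*(r')$. The two optimality conditions give

$$\frac{rs+1-s}{rs'+1-s'}\le\frac{\Lambda(s,1-s)}{\Lambda(s',1-s')}\le\frac{r's+1-s}{r's'+1-s'}.$$

The left side is strictly decreasing in $r$, so $r\ge r'$. Thus $s^*$ is nonincreasing. Being onto, it is continuous, and it takes uncountably many irrational values.

The fractions with denominators at most $k$ cut $[0,1]$ into $O(k^2)$ intervals. The ends of each interval correspond to neighbors $v,w$ with $|v|,|w|\le k<|v|+|w|$. By convexity, a subgradient $\xi$ at a direction strictly between $v$ and $w$ satisfies

$$\Lambda'(v;w)\le\xi\cdot w\le\Lambda(w),\qquad \Lambda'(w;v)\le\xi\cdot v\le\Lambda(v).$$

Since $\det(v,w)=\pm1$, Lemma 2(ii) confines these $\xi$ to a set of diameter $O(k\vartheta^k)$. So for every $k$, the subgradients at irrational directions are covered by $O(k^2)$ sets of this diameter. They therefore form a set of Hausdorff dimension zero, and so does its image under the locally Lipschitz map $\xi\mapsto\xi_1/\xi_2$.

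Finally, an eventually periodic order has a rational limiting share, so (b) applies to it. □

The same exponent governs the ω-type conditions.

**Corollary 3.** *Let $m=2$ in Theorem 1. Suppose that $a=\omega_1(t^*)>0$, $b=\omega_2(t^*)>0$ and $a+b<1$. Then the least worst-case error for the budget $K$ is $\exp(-\Gamma K+o(K))$, and the order of Theorem 4(a) attains this exponent.*

**Proof.** Put $u_i=\phi_i(t^*)-\phi_i(t_{\nu_i(n)})$, so that $\Delta=u_1+u_2$. Initially $u_i=\phi_i(t^*)$. Evaluating part $i$ replaces $u_i$ by $\int_{t^*-\Delta}^{t^*}\omega_i$. This is at most $\omega_i(t^*)\Delta$, so $\Delta(\sigma)\le t^*f(\sigma)$.

Given $\delta\in(0,1)$, choose $h\in(0,t^*)$ with $\omega_i\ge(1-\delta)\omega_i(t^*)$ on $[t^*-h,t^*]$. The new value of $u_i$ is then at least $(1-\delta)\omega_i(t^*)\min\{\Delta,h\}$. Since $f\le1$, induction gives $(u_1,u_2)\ge h(1-\delta)^{|\sigma|+1}z(\sigma)$. Now use $|\sigma|\le K/\min\{c_1,c_2\}$, Corollary 1 and Theorem 4(a), and let $\delta\to0$. □

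**Remark 3.** Suppose that the restricted ε-type constants of [1] equal the center ones. Then Theorem 2 of [1] requires $q<1/2$ and gives the factor $\gamma=q/(1-q)$ per iteration of (1). The results above give the following.

1. The exact solvability criterion is $q<1$.
2. With one query of each part per iteration, the optimal factor is the larger root of $\lambda^2-(q+ab)\lambda+ab=0$. It is smaller than $q$, and no method improves it in the worst case.
3. Evaluating both parts equally often is optimal only on one interval of cost ratios.

For $m\ge3$ with unequal constants, Corollary 1 reduces the optimal error to a finite minimization, but we have no explicit description of the optimal order.

## 5. Numerical Results

We evaluate the formulas above for $\varepsilon_1=0.1$ and $\varepsilon_2=0.3$. In the setting of Remark 3, the estimate of [1] has $\gamma\approx0.667$. The optimal factor with one query of each part is $\lambda(12)\approx0.342$.

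With two queries of $F$ and three of $G$, the uniform order is $21212$, and $f(21212)=0.021178$. For comparison, $f(12212)=0.023518$ and $f(11222)=0.056278$.

Table 1 lists three steps of the staircase. For $v=w+w'$, the ends of the interval are the ratios $\xi_1/\xi_2$ for the two extreme subgradients. One is determined by $\xi\cdot v=\Lambda(v)$ and $\xi\cdot w=\Lambda'(v;w)$, computed from (16). The other is obtained with $w'$ in place of $w$.

**Table 1.** Optimal periodic orders for $\varepsilon_1=0.1$, $\varepsilon_2=0.3$ (rounded values).

| Queries of $F$ : queries of $G$ | Period | Error factor per period | Optimal for $c_1/c_2$ in |
|---|---|---|---|
| 1 : 1 | 12 | 0.3424 | [0.03, 0.35] |
| 2 : 3 | 12122 | 0.0545 | [0.53, 0.96] |
| 1 : 2 | 122 | 0.1786 | [1.44, 5.93] |

By Theorem 4, each gap between these intervals contains infinitely many further steps, and also cost ratios for which no periodic order is optimal.
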